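\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\td}{\tilde\delta}
\newcommand{\A}{\boldsymbol A}
\newcommand{\R}{\boldsymbol R}
\newcommand{\F}{\mathbb F_q}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}

\title{Limits on Finding a Dense Submatrix Hidden by an Adversary\\ among Many Planted Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olanubi, Agar, and Ames prove that a nuclear norm relaxation recovers a well-separated planted $m\times n$ block when an adversary adds at most $cmn$ ones to each of several regions, including any number of competing blocks. We study how far the small constant $c$ can be raised to a factor $R$. Suppose that the matrix is $N\times N$ and that the planted block is its unique densest $m\times n$ submatrix. Suppose also that the rows and columns of the block have density at least $\td$ on it, and all others at most $\delta$, for fixed $0<\delta<\td\le1$.

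We find the block in randomized time $N^{O(1)}\exp((1+\eps)\ln^2R/(4D))$, where $D$ is the binary relative entropy of $\td$ with respect to $\delta$. For regularly growing $R$, we prove matching lower bounds. Under the randomized Exponential Time Hypothesis, polynomial-time recovery ends at $R=\exp(\Theta(\sqrt{\ln N}))$. Under its strong form, the constant $1/(4D)$ is optimal beyond this point when $R=N^{o(1)}$, $\td=1$, and $1/\delta$ is a prime power. Unconditionally, the same exponent gives the largest number of blocks that can satisfy the density and budget conditions simultaneously. It does so sharply for these densities and within an absolute constant factor for all others. Convex relaxations stop much earlier: using a recent bound on positive semidefinite rank, we show that for $\td<1$ no polynomial-size semidefinite relaxation is exact on all instances with $R=1+o(1)$.
\end{abstract}

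\section{Introduction}

We study the \emph{densest submatrix problem}: given $\A\in\{0,1\}^{M\times N}$ and integers $m,n$, choose $m$ rows and $n$ columns that together cover as many ones as possible. The problem is NP-hard, but convex relaxations solve it exactly on many inputs with planted structure \cite{AV,Ames,BA,OAA}.

Some of these guarantees use no randomness. Ames and Vavasis \cite{AV} plant an all-ones block and allow an adversary to add $O(mn)$ ones, provided that no outside row or column has too many ones on the block. Olanubi, Agar, and Ames \cite[Theorem 2.2]{OAA} allow deletions as well, together with any number of competing blocks, each with its own budget. Every budget must be at most $cmn$ for a small constant $c$. The inside density $\td$ and outside density $\delta$ must satisfy $2\td-\delta>1$.

With a larger budget the adversary can plant a second copy of the block. This observation does not settle the limits of the model. One can still ask for the planted block when it is the unique densest submatrix, or for a short list containing it when it is not. We determine how the cost of these two tasks grows with the budget.

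\subsection{Contributions}

We begin with the adversarial model of \cite[Section 2.3.1]{OAA}, with its budgets written as multiples of $mn$. Unless stated otherwise, $0<\delta<\td\le1$ are fixed rational numbers. We put
\[
D(s\|p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p},\qquad D=D(\td\|\delta),\qquad N^*=\max\{M,N,2\}.
\]

\begin{definition}[Separated Block]
Let $U\subseteq[M]$ and $V\subseteq[N]$ have sizes $m$ and $n$. The block $(U,V)$ of $\A$ is \emph{separated} if
\begin{itemize}
\item each row in $U$ has at least $\td n$ ones in $V$, and each other row has at most $\delta n$;
\item each column in $V$ has at least $\td m$ ones in $U$, and each other column has at most $\delta m$.
\end{itemize}
\end{definition}

\begin{definition}[Admissible Block]
Let $\R=(R_1,R_2,R_3)$ with $1\le R_1,R_2\le R_3$. A separated block $(U,V)$ is \emph{$\R$-admissible} if there are partitions $U_2,\dots,U_k$ of $U^c$ and $V_2,\dots,V_k$ of $V^c$ such that
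\begin{itemize}
\item $\A[U,V^c]$ has at most $R_1mn$ ones and $\A[U^c,V]$ has at most $R_2mn$ ones;
\item each competing block $\A[U_r,V_r]$, $r\ge2$, has at most $R_3mn$ ones;
\item the rest of $\A[U^c,V^c]$ has at most $R_3mn$ ones in total.
\end{itemize}
The number $k$ is arbitrary, and algorithms are not given the partitions.
\end{definition}

By \emph{recovery} we mean the following task. We are given $\A,m,n$ and promised that some admissible block is the unique densest $m\times n$ submatrix. We must output this block with probability at least $2/3$.

\begin{remark}[Complexity Hypotheses]
We use the randomized forms of the Exponential Time Hypothesis and its strong version \cite{IP}. ETH asserts that, for some $\sigma>0$, no bounded-error algorithm solves $3$-SAT on $\nu$ variables in time $O(2^{\sigma\nu})$. SETH asserts that for each $\eps>0$ there is a $w$ such that no bounded-error algorithm solves $w$-SAT in time $O(2^{(1-\eps)\nu})$.
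\end{remark}

Our main result takes its simplest form when all budgets are equal, as they are in \cite{OAA}.

\begin{theorem}[Equal Budgets]\label{thm:equal}
Let $M=N$ and $R_1=R_2=R_3=R$. Suppose that $R=R(N)\in\{2,\dots,N\}$ is computable in time $N^{O(1)}$ and that $\ln R(N+1)/\ln R(N)\to1$.
\begin{enumerate}
\item For every $\eps>0$ there is a constant $C$ such that recovery is possible in time
\[
N^C\exp\Big((1+\eps)\frac{\ln^2R}{4D}\Big).
\]
This is polynomial if $\ln R=O(\sqrt{\ln N})$.
\item If $\ln R/\sqrt{\ln N}\to\infty$, then ETH rules out recovery in polynomial time.
\item If, in addition, $R=N^{o(1)}$, $\td=1$, and $1/\delta$ is a prime power, then for every $\eps>0$ SETH rules out recovery in time
\[
\exp\Big((1-\eps)\frac{\ln^2R}{4D}\Big).
\]
\end{enumerate}
\end{theorem}

For example, take $\td=1$, $\delta=1/2$, and $R=2^{\lceil(\log_2N)^{2/3}\rceil}$. Under SETH, the optimal running time is $R^{(1/4+o(1))\log_2R}$.

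Theorem~\ref{thm:equal} is a special case of Theorems~\ref{thm:upper} and~\ref{thm:hard}, which allow unequal budgets. Theorems~\ref{thm:count} and~\ref{thm:sdp} give unconditional lower bounds for lists and for convex relaxations.

\section{The Densest Submatrix Problem with Large Budgets}

\subsection{A Recovery Guarantee}

The three budgets enter through the quantity
\begin{equation}\label{eq:phi}
\Phi=\Phi(\R):=\max\{\xi\zeta:\ 0\le\xi\le\ln R_2,\ \ 0\le\zeta\le\ln R_1,\ \ \xi+\zeta\le\ln R_3\}.
\end{equation}
It always lies between $\frac14\ln R_1\ln R_2$ and $\ln R_1\ln R_2$, and it equals $\frac14\ln^2R$ for equal budgets.

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there are a constant $C=C(\td,\delta,\eps)$ and a randomized polynomial-time algorithm with the following property. Given $\A,m,n$, it outputs at most one block, and each $\R$-admissible $m\times n$ block is output with probability at least $1/\mathcal T$, where
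\[
\mathcal T=(N^*)^C\exp\big((1+\eps)\Phi/D\big).
\]
\end{theorem}

It follows that there are at most $\mathcal T$ admissible $m\times n$ blocks. Since there are at most $4^{N^*}$ blocks in all, $3N^*\lceil\mathcal T\rceil$ independent runs list every admissible one with probability at least $1-2^{-N^*}$. Keeping the densest $m\times n$ block on the list solves the recovery problem. Only $\td>\delta$ is needed.

\subsection{A Matching Lower Bound}

We call integer-valued budgets $\R(N)$ \emph{regular} if they are computable in time $N^{O(1)}$, satisfy $2\le R_1,R_2\le N$, and have $\Phi(\R(N+1))/\Phi(\R(N))\to1$.

\begin{theorem}\label{thm:hard}
Let $\R(N)$ be regular with $\Phi/\ln N\to\infty$, and let $q\ge1/\delta$ be a fixed prime power. The following hold for $N\times N$ matrices, even if the planted block is promised to have no zeros.
\begin{enumerate}
\item[(a)] Under ETH, there is a $c_1>0$ such that recovery is impossible in time $\exp(c_1\Phi/\ln q)$.
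\item[(b)] Under SETH, if $R_1R_2=N^{o(1)}$, then for every $\eps>0$ recovery is impossible in time $\exp((1-\eps)\Phi/\ln q)$.
\end{enumerate}
\end{theorem}

Since $D(1\|1/q)=\ln q$, part (b) matches Theorem~\ref{thm:upper} when $\td=1$ and $\delta=1/q$. For all fixed densities, part (a) places the boundary of polynomial time, under ETH, at
\[
\ln R_1\cdot\ln R_2=\Theta(\ln N).
\]
Only the budgets of the two strips adjacent to the planted block determine this boundary. Raising $R_3$ changes the exponent by a factor of at most four, and the number of competing blocks has no effect on it.

\subsection{The Number of Admissible Blocks}

Without the promise of uniqueness, any admissible block could be the planted one. A list that is guaranteed to contain the planted block must therefore contain them all.

\begin{theorem}\label{thm:count}
\begin{enumerate}
\item[(a)] Let $\td=1$ and $\delta=1/q$ for a prime power $q$. For every $\R$, some matrix with $N^*\le \max\{R_1R_2,2\}$ has at least $e^{\Phi/D}/(R_1R_2)$ admissible blocks of a common size.
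\item[(b)] There is an absolute constant $c_2>0$ with the following property. For all $0<\delta<\td\le1$ and all sufficiently large equal budgets $R$, some matrix with $N^*\le R/\td$ has at least $e^{c_2\Phi/D}$ admissible blocks of a common size.
\end{enumerate}
\end{theorem}

In both parts $\ln N^*=o(\Phi)$ as $R_1,R_2\to\infty$. The upper bound $\mathcal T$ on the number of blocks thus has the right leading constant in its exponent in case (a), and the right dependence on $\td$ and $\delta$ in general.

\subsection{A Lower Bound for Convex Relaxations}

Following \cite{LRS}, a \emph{semidefinite relaxation of size $s$} for given $M,N,m,n$ consists of
\begin{itemize}
\item an affine slice $\mathcal S$ of the cone of $s\times s$ positive semidefinite matrices;
\item a point $Z_{U,V}\in\mathcal S$ for each $m\times n$ block;
\item for each $\A$, an affine function $\ell_{\A}$ such that $\ell_{\A}(Z_{U,V})$ is the number of zeros of $\A[U,V]$.
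\end{itemize}
It is \emph{exact} on $\A$ if $\ell_{\A}$ is minimized over $\mathcal S$ at some $Z_{U,V}$.

The program of \cite{OAA} is such a relaxation, of size $O(MN)$, for any regularization parameter $\gamma=\gamma(\A)>0$. To see this, use the usual semidefinite description of the nuclear norm and write the objective as $(\|X\|_*-\sqrt{mn})/\gamma+\sum_{ij}(1-A_{ij})X_{ij}$.

\begin{theorem}\label{thm:sdp}
For even $v\to\infty$, let $m=n=v^8$ and $M=N=3m$. There is a family of matrices with the following properties.
\begin{itemize}
\item Each has a unique densest $m\times m$ block, which is separated with $\td=1-1/m$ and $\delta=0$.
\item All other ones lie in a single competing block with at most $(1+1/v)^2m^2$ entries.
\item Every semidefinite relaxation that is exact on the whole family has size $2^{\Omega(N^{1/8})}$.
\end{itemize}
\end{theorem}

Thus, for fixed $\td<1$, no relaxation of polynomial size can raise the constant $c$ of \cite{OAA} above $1$. The reason is that an exact relaxation must also certify that no competitor is denser, whereas a recovery algorithm need not. The proof uses the recent preprint \cite{OpenAI}. None of our other results depends on it.

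\subsection{Relationship with Existing Results}

Separated blocks are the bipartite form of the $(\alpha,\beta)$-clusters of Mishra et al.\ \cite{MSST}. Arora et al.\ \cite{AGSS} and Balcan et al.\ \cite{BBBCT} find related communities by sampling members from a few neighborhoods and letting them vote. In particular, \cite[Corollary 1]{BBBCT} takes time $N^{O(1)}\theta^{O(\log\theta)}$ when each member votes for $\theta$ times as many vertices as the community contains. The qualitative bound $N^{O(1)}R^{O(\log R)}$, and with it polynomial time for $\ln R=O(\sqrt{\ln N})$, is therefore essentially due to these authors. We borrow their initial covering step and final clean-up.

What is new in Theorem~\ref{thm:upper} is the exponent $\Phi/D$. It comes from a nonuniform sampling distribution, built by a refinement loosely modeled on the container method \cite{KW}, and from giving each row its own sample size.

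Balcan et al.\ also show that $G(N,1/2)$ has $N^{\Omega(\log N)}$ clusters in expectation for some densities, and they give a reduction from planted clique. We adapt their first-moment count in Appendix~\ref{app}. The closest lower bound is that of Rubinstein \cite{Rub}, who proves under ETH that detecting communities takes time $N^{\tilde\Omega(\log N)}$. His theorem also covers approximation, which ours does not. However, it loses an unbounded factor in the exponent, so it determines neither the boundary of polynomial time nor a leading constant. See \cite{Gol} for recent bounds on the related problems of free games and approximate equilibria.

Like Rubinstein, we enforce separation with an error-correcting code. We use the Hadamard code, as Lin \cite{Lin} does for the clique problem, through the classical rectangles of the inner product matrix. Our rows store linear images of the witness without redundancy, and the rows that check clauses are too few to affect the budget. These two features preserve the leading constant.

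Theorem~\ref{thm:sdp} follows the factorization method of \cite{FMPTW,GPT}. Superpolynomial bounds for general semidefinite relaxations were first proved in \cite{LRS}; see \cite{OpenAI,KL} for recent exponential bounds.

\section{Derivation of the Lower Bounds for Algorithms and Lists}

\subsection{A Matrix with Many Admissible Blocks}\label{sec:base}

Fix a prime power $q$ and integers $a,b\ge0$. Let $\A_0$ have rows $(x,x')\in\F^b\times\F^a$ and columns $(y,y')\in\F^a\times\F^b$. Its entry is $1$ exactly when
\begin{equation}\label{eq:form}
y^\top x'=y'^\top x .
\end{equation}
Each $T\in\F^{a\times b}$ gives a different all-ones block of size $m\times n=q^b\times q^a$:
\[
U_T=\{(x,Tx):x\in\F^b\},\qquad V_T=\{(y,T^\top y):y\in\F^a\}.
\]
On $V_T$, equation \eqref{eq:form} reads $y^\top(x'-Tx)=0$. A row outside $U_T$ thus has ones in exactly a $1/q$ fraction of $V_T$. The same holds for columns, so the block is separated with $\td=1$ and $\delta=1/q$. As $\A_0$ has $q^am$ rows and $q^bn$ columns, the block is $(q^b,q^a,q^{a+b})$-admissible with $k=2$.

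\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
Let $(\xi,\zeta)$ attain \eqref{eq:phi}, and take $a=\lfloor\xi/\ln q\rfloor$ and $b=\lfloor\zeta/\ln q\rfloor$. The matrix has order $q^{a+b}\le R_1R_2$, and all $q^{ab}$ blocks above are $\R$-admissible. Finally,
\[
ab\ln q\ge\Phi/\ln q-\xi-\zeta\ge\Phi/D-\ln(R_1R_2).\qedhere
\]
\end{proof}

Part (b) is proved in Appendix~\ref{app}.

\subsection{Adding Constraints within the Same Budget}

A \emph{constraint of width $w$} on $T\in\F^{a\times b}$ consists of a set $I\subseteq[b]$ with $|I|\le w$ and a list of allowed values for the submatrix $T_I$ formed by the columns in $I$.

\begin{lemma}\label{lem:embed}
Let $q$ be a fixed prime power and $a,b\ge1$. Given $c\ge1$ constraints of width $w$, one can construct integers $m,n$ and a matrix $\A$ with $N^*\le cq^{(w+1)a+b}$, in time polynomial in this bound, such that:
\begin{enumerate}
\item the all-ones $m\times n$ blocks of $\A$ are in bijection with the matrices $T$ satisfying every constraint;
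\item each such block is $(q^b,q^a,q^{a+b})$-admissible with $\td=1$ and $\delta=1/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=cq^{wa}$. The columns of $\A$ are those of $\A_0$, except that we delete $(0,y')$ for all $y'\ne0$. This leaves every $V_T$ intact. There are two kinds of rows.
\begin{itemize}
\item For each $(x,x')$ with $x\ne0$ there are $\lambda$ identical \emph{main rows}, with entries given by \eqref{eq:form}.
\item For each constraint, on a set $I$, and each of its allowed values $Z$, there is one \emph{check row}. Its entry in column $(y,y')$ is $1$ exactly when $Z^\top y=y'_I$.
\end{itemize}
There are at most $\lambda$ check rows, and hence at most $\lambda q^{a+b}$ rows. Set
\[
m=\lambda(q^b-1)+c,\qquad n=q^a .
\]

Consider any $T$. A main row is all ones on $V_T$ if $x'=Tx$, and a check row is all ones on $V_T$ if $Z=T_I$. Every other row imposes a nontrivial linear equation on $y$ and has at most $n/q$ ones in $V_T$. So the number of rows that are all ones on $V_T$ is $\lambda(q^b-1)$ plus the number of constraints satisfied by $T$. This equals $m$ if $T$ is a solution and is smaller otherwise.

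Next let $(U,V)$ be any all-ones $m\times n$ block, and let $W$ be the span of $V$. Then $\dim W\ge a$. The bilinear form $y^\top x'-y'^\top x$ is nondegenerate, and the main rows in $U$ are indexed by nonzero vectors that annihilate $W$. If $\dim W>a$, it follows that
\[
|U|\le\lambda(q^{b-1}-1)+\lambda\le\lambda(q^b-1)<m,
\]
a contradiction. Hence $V=W$ is a subspace of dimension $a$. It contains no vector $(0,y')$ with $y'\ne0$, because those columns were deleted. Therefore $V=V_T$ for a unique $T$. This proves the first claim.

Now let $T$ be a solution and $(U,V_T)$ its block. We have already bounded the rows outside $U$. A column $(y,y')\notin V_T$ has a one in the main row $(x,Tx)$ exactly when $(y'-T^\top y)^\top x=0$. Its number of ones in $U$ is thus at most
\[
\lambda(q^{b-1}-1)+c=\frac mq-\Big(1-\frac1q\Big)(\lambda-c)\le\frac mq .
\]
So the block is separated. There are at most $\lambda(q^b-1)(q^a-1)+\lambda\le q^am$ outside rows and at most $q^bn$ outside columns. This gives the stated budgets with $k=2$.
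\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:hard}}

\emph{Unique $w$-SAT} is $w$-SAT with the promise that there is at most one satisfying assignment. Calabro, Impagliazzo, Kabanets, and Paturi \cite{CIKP} prove the following two facts for bounded-error algorithms.
\begin{itemize}
\item Under ETH, there is a $\sigma>0$ such that Unique $3$-SAT cannot be solved in time $O(2^{\sigma\nu})$.
\item Under SETH, for every $\eps>0$ there is a $w$ such that Unique $w$-SAT cannot be solved in time $O(2^{(1-\eps)\nu})$.
\end{itemize}

For part (a) take $w=3$ and $\beta=1/6$. For part (b) take any fixed $w$ and $\beta=1$. For each $N$, choose integers $a,b\ge0$ that maximize $ab$ subject to
\[
q^a\le R_2^\beta,\qquad q^b\le R_1^\beta,\qquad q^{a+b}\le R_3^\beta .
\]
Rounding an optimizer of \eqref{eq:phi} gives $ab=\beta^2\Phi/\ln^2q-O(\ln N)$. Since $\Phi/\ln N\to\infty$ and $b\le\log_qN$, we have $a\to\infty$. Hence
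\[
\nu(N):=b\lfloor a\log_2q\rfloor=(1+o(1))\frac{\beta^2\Phi}{\ln2\,\ln q}.
\]
Given an instance of Unique $w$-SAT on $\nu$ variables, let $N$ be the least integer with $\nu(N)\ge\nu$. Then $N\to\infty$ with $\nu$, and $\nu(N-1)<\nu\le\nu(N)$. By regularity,
\begin{equation}\label{eq:scale}
\Phi/\ln q=(1+o(1))\beta^{-2}\nu\ln2,\qquad N=2^{o(\nu)},\qquad\nu=O(\ln^2N).
\end{equation}

Split the variables into $b$ groups of at most $\lfloor a\log_2q\rfloor$ variables each. Encode the assignments of the $j$th group injectively as values of the $j$th column of $T$. For each column, add a constraint of width one requiring it to be a valid encoding. Each clause becomes a constraint of width $w$. The solutions $T$ then correspond bijectively to the satisfying assignments. After removing repeated clauses, there are $c\le b+(2\nu+1)^w=(\ln N)^{O(1)}$ constraints.

Apply Lemma~\ref{lem:embed}. The dimensions of the resulting matrix are at most $cN^{5/6}$ in part (a) and at most $c(R_1R_2)^{w+1}=N^{o(1)}$ in part (b). For large $\nu$ we can therefore pad it with zeros to size $N\times N$. Padding affects neither conclusion of the lemma. The whole construction takes time $N^{O(1)}=2^{o(\nu)}$.

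If the formula is satisfiable, the matrix has exactly one all-ones $m\times n$ block. This block is the unique densest submatrix, and it is $\R(N)$-admissible because $\td\le1$ and $\delta\ge1/q$. If the formula is unsatisfiable, there is no all-ones $m\times n$ block. We can thus decide satisfiability by running a recovery algorithm for its allotted time and checking whether it outputs such a block.

By \eqref{eq:scale}, an algorithm as in (a) would solve Unique $3$-SAT in time $2^{(36c_1+o(1))\nu}$. This is impossible for $c_1<\sigma/36$. An algorithm as in (b) would solve Unique $w$-SAT in time $2^{(1-\eps+o(1))\nu}$ for every $w$, which contradicts SETH.\qed

\section{Proof of the Recovery Guarantee}

We now prove Theorem~\ref{thm:upper}. The algorithm first assigns weights to the rows and columns. It then samples columns according to their weights and uses them to test each row. Rows of smaller weight receive longer tests.

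Fix an $\R$-admissible block $(U,V)$. Put $g=\td-\delta$, and choose a rational $\eta\in(0,g/2)$ so small that, with $\theta=\td-2\eta$ and $D'=D(\theta\|\delta)$,
\begin{equation}\label{eq:eta}
\frac{(1+\sqrt\eta)(1+\eta)^2}{D'}\le\frac{1+\eps}D,
\qquad
\frac{\sqrt\eta}2-\frac{6\eta}g\ge\eta .
\end{equation}
Define the constants $h=\lceil\log_2(1/\eta)\rceil$, $t=\lceil(h+9)/\eta^2\rceil$, and $K=256t^3$.

\subsection{Choice of Weights}

In the following procedure, all draws are independent and uniform over all rows or all columns.
\begin{itemize}
\item \textbf{Round $0$.} Draw $t$ rows and $t$ columns. Let $Q$ be the set of columns with a one in some drawn row, and let $P$ be the set of rows with a one in some drawn column. Let $G_0$ be the set of positions of ones in $\A[P,Q]$.
\item \textbf{Round $p=1,\dots,h+1$.} Write $G=G_{p-1}$, and stop without output if $G$ is empty. Let $d_i$ be the number of elements of $G$ in row $i$. Draw rows $i_1,\dots,i_t$ and set
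\[
\sigma_i=\frac{d_i}{|G|},\qquad
\sigma'_j=\frac1t\sum_{l:\,(i_l,j)\in G}\frac1{d_{i_l}},\qquad
G_p=\Big\{(i,j)\in G:\ \sigma_i\sigma'_j\ge\frac1{t|G|}\Big\}.
\]
\end{itemize}
Let $H=G_{h+1}$. With $\sigma,\sigma'$ taken from the last round, set
\[
\pi_i=\tfrac12\big(\sigma_i+1/|P|\big)\quad(i\in P),\qquad
\pi'_j=\tfrac12\big(\sigma'_j+1/|Q|\big)\quad(j\in Q).
\]
Each of the vectors $\sigma,\sigma',\pi,\pi'$ has sum at most $1$.

\begin{lemma}\label{lem:weights}
With probability at least $(N^*)^{-t(h+3)}$, the set $H$ contains all but at most $\eta^2mn$ of the ones of $\A[U,V]$, and every $(i,j)\in H$ satisfies
\begin{equation}\label{eq:weights}
\pi_i\ge\frac1{KR_2m},\qquad
\pi'_j\ge\frac1{KR_1n},\qquad
\pi_i\pi'_j\ge\frac1{KR_3^{1+\eta}mn}.
\end{equation}
\end{lemma}

\begin{proof}
There are $t(h+3)$ draws, so it suffices to exhibit one successful outcome. We choose it round by round, by averaging over draws from $U$ and $V$.

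\emph{Round $0$.} For draws from $U$ and $V$, we have $\E|Q|\le t(1+R_1)n\le2tR_1n$, and likewise $\E|P|\le2tR_2m$. A column of $V$ with $zm$ ones in $U$ is missing from $Q$ with probability $(1-z)^t$, and $z(1-z)^t\le1/t$. The same applies to rows. So $G_0$ omits at most $2mn/t$ ones of the block in expectation. Applying Markov's inequality three times gives an outcome with
\[
|Q|\le8tR_1n,\qquad|P|\le8tR_2m,
\]
in which at most $8mn/t$ ones of the block are omitted.

\emph{Loss in a later round.} Fix $j\in V$, and draw $i_0,i_1,\dots,i_t$ independently and uniformly from $U$. Suppose that $(i_0,j)\in G$. If some $l\ge1$ has $(i_l,j)\in G$ and $d_{i_l}\le d_{i_0}$, then $\sigma_{i_0}\sigma'_j\ge1/(t|G|)$. Thus $(i_0,j)$ is discarded only if $l=0$ is the unique minimizer of $d_{i_l}$ among the indices with $(i_l,j)\in G$. By symmetry, this event has probability at most $1/(t+1)$. Summing over $j$, some choice of $i_1,\dots,i_t$ discards at most $mn/t$ ones of the block.

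We make such a choice in every round. The total loss is at most $(h+9)mn/t\le\eta^2mn$. Since $\eta^2<\td$, no $G_p$ is empty.

\emph{Size of $G_p$.} Put $B=R_3mn$. At most $4B$ ones of $\A$ lie outside the competing blocks. The number of elements of $G_p$ in a competing block $U_r\times V_r$ is at most
\[
\min\big\{B,\ t|G|\,\sigma(U_r)\sigma'(V_r)\big\}\le\sqrt{tB|G|}\,\sqrt{\sigma(U_r)\sigma'(V_r)},
\]
where $\sigma(U_r)$ and $\sigma'(V_r)$ denote sums of weights. Summing over $r$ with the Cauchy--Schwarz inequality gives
\[
|G_p|\le4B+\sqrt{tB|G_{p-1}|},
\]
whatever the number of blocks. Moreover $|G_0|\le|P||Q|\le64t^2R_3B$. By induction, $|G_p|\le64t^2R_3^{2^{-p}}B$, and so $|G_h|\le64t^2R_3^{1+\eta}mn$.

For $(i,j)\in H$ we have $\pi_i\pi'_j\ge1/(4t|G_h|)$, which gives the last bound in \eqref{eq:weights}. The first two follow from the bounds on $|P|$ and $|Q|$.
\end{proof}

Write $\ln^+z=\max\{0,\ln z\}$, and define the \emph{levels}
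\[
\xi_i=\ln^+\frac1{Km\pi_i}\quad(i\in P),\qquad\zeta_j=\ln^+\frac1{Kn\pi'_j}\quad(j\in Q).
\]
All levels are at most $\ln N^*$, since $\pi_i,\pi'_j\ge1/(2N^*)$.

For the rest of the analysis, fix a successful outcome in Lemma~\ref{lem:weights}. If $(i,j)\in H$, then $\xi_i\le\ln R_2$ and $\zeta_j\le\ln R_1$. Also $\xi_i+\zeta_j\le(1+\eta)\ln R_3$. This follows from the last bound in \eqref{eq:weights} if both levels are positive, and from $R_1,R_2\le R_3$ otherwise. Hence $(\xi_i,\zeta_j)/(1+\eta)$ is feasible in \eqref{eq:phi}, and
\begin{equation}\label{eq:product}
\xi_i\zeta_j\le(1+\eta)^2\Phi\qquad\text{for all }(i,j)\in H .
\end{equation}

\subsection{The Sampling Step}

Choose a constant integer $s_0$ with $e^{-2\eta^2s_0}\le\eta$ and $Ke^{-D's_0}\le\eta$. Put
\[
s_i=s_0+\lceil\xi_i/D'\rceil,\qquad S=\max_{i\in P}s_i=O(\ln N^*).
\]
Increasing any $s_i$ by one would affect only the constants below, so the logarithms need only be approximated. The algorithm finishes as follows.
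\begin{enumerate}
\item Draw $J_1,\dots,J_S$ independently. Each equals $j\in Q$ with probability $\pi'_j/2$, and is \emph{blank} otherwise.
\item Let $\hat U$ be the set of $i\in P$ such that $(i,J_l)\in H$ for at least $\theta s_i$ of the indices $l\le s_i$.
\item Let $\hat V$ be the set of columns with more than $(\td+\delta)m/2$ ones in $\hat U$. Output $\hat V$ together with the rows that have at least $\td n$ ones in $\hat V$.
\end{enumerate}
This takes polynomial time. If $|\hat U\triangle U|<gm/2$, then separation gives $\hat V=V$, and the output is $(U,V)$.

We compare step 1 with an \emph{ideal experiment}. Draw $j_1,\dots,j_S$ independently and uniformly from $V$. Set $J_l=j_l$ if some row $i$ has $(i,j_l)\in H$ and $s_i\ge l$, and leave $J_l$ blank otherwise. Blanking these entries changes none of the counts in step 2.

\begin{lemma}\label{lem:ideal}
In the ideal experiment, the output is $(U,V)$ with probability at least $1-6\eta/g$.
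\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weights}, at most $\eta m$ rows of $U$ have fewer than $(\td-\eta)n$ elements of $H$ in $V$. Every other row of $U$ lies in $P$. By Hoeffding's inequality, it is rejected with probability at most $e^{-2\eta^2s_0}\le\eta$.

A row $i\in P\setminus U$ has at most $\delta n$ elements of $H$ in $V$. By the Chernoff bound, it is accepted with probability at most
\[
e^{-D's_i}\le e^{-D's_0}e^{-\xi_i}\le\eta m\pi_i .
\]
Hence $\E|\hat U\triangle U|\le3\eta m$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Completing the Bound on the Success Probability}

Let $Y$ be the sum of $\zeta_{J_l}$ over the nonblank entries. In the ideal experiment, a column $j$ can appear only in the first $\max\{s_i:(i,j)\in H\}$ positions, and it never appears if this set is empty. For $(i,j)\in H$, inequality \eqref{eq:product} gives
\[
\zeta_js_i\le Y_0:=\frac{(1+\eta)^2\Phi}{D'}+(s_0+1)\ln N^* .
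\]
Averaging over $j\in V$ shows that $\E Y\le Y_0$. By Markov's inequality, $Y\le(1+\sqrt\eta)Y_0$ with probability at least $\sqrt\eta/2$.

Call a sequence $(J_1,\dots,J_S)$ \emph{good} if it satisfies this bound on $Y$ and leads to the output $(U,V)$. By Lemma~\ref{lem:ideal} and \eqref{eq:eta}, the ideal experiment produces a good sequence with probability at least $\eta$.

A sequence with $u$ nonblank entries has probability at most $n^{-u}$ in the ideal experiment. In step 1, a blank has probability at least $1/2$, and $\pi'_j\ge e^{-\zeta_j}/(Kn)$. The same sequence therefore has probability at least $(2K)^{-S}e^{-Y}n^{-u}$ there. Summing over good sequences and using Lemma~\ref{lem:weights}, the whole algorithm outputs $(U,V)$ with probability at least
\[
(N^*)^{-t(h+3)}\,\eta\,(2K)^{-S}e^{-(1+\sqrt\eta)Y_0}\ \ge\ (N^*)^{-C}e^{-(1+\eps)\Phi/D}.
\]
The last step uses \eqref{eq:eta} and $S=O(\ln N^*)$. This proves Theorem~\ref{thm:upper}.\qed

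\section{Proof of the Lower Bound for Convex Relaxations}

The \emph{positive semidefinite rank} of a nonnegative matrix is the least $s$ such that its entries can be written as $\langle Y_i,Z_j\rangle$ with real $s\times s$ matrices $Y_i,Z_j\succeq0$. For a set $S$ of vertices of the complete graph $K_v$, let $\partial S$ be the set of edges leaving $S$. We use the following result.

\begin{theorem}[\cite{OpenAI}]\label{thm:matching}
Fix $0<\rho<1$. The matrix with entries $|F\cap\partial S|-1+\rho$, indexed by the odd vertex sets $S$ and perfect matchings $F$ of $K_v$, has positive semidefinite rank $2^{\Omega(v)}$ as even $v\to\infty$.
\end{theorem}

\subsection{Construction of the Competing Block}

Let $v\ge4$ be even, and set
\[
h=\frac v2,\qquad L=\binom v2-h,\qquad\kappa=h\binom{v-2}2-h(h-1),\qquad z=L(\kappa+1),\qquad\Lambda=v^5 .
\]
Then $z\le\Lambda-1$. For each odd set $S$, we form a \emph{core} matrix from $\Lambda\times\Lambda$ cells indexed by pairs $(e,f)$ of edges of $K_v$. Each cell $(e,e)$ is all zeros. For $e\ne f$, the cell $(e,f)$ has exactly
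\[
\mathbf 1\{e\in\partial S\}+L\cdot\mathbf 1\{e\cap f=\emptyset\}
\]
zeros, placed arbitrarily.

\begin{lemma}\label{lem:core}
Every $h\Lambda\times L\Lambda$ submatrix of the core has at least $z$ zeros. If $F$ is a perfect matching, the submatrix formed by the cells $(e,f)$ with $e\in F$ and $f\notin F$ has exactly $z+L(|F\cap\partial S|-1)$ zeros.
\end{lemma}

\begin{proof}
Suppose that the submatrix uses $u_e$ rows and $w_e$ columns indexed by $e$. The diagonal cells contribute $\sum_eu_ew_e$ zeros, and $\sum_e(u_e+w_e-\Lambda)=0$. If some $u_e+w_e>\Lambda$, then $u_ew_e\ge\Lambda$. Otherwise $u_e+w_e=\Lambda$ for all $e$, and any $e$ with $0<u_e<\Lambda$ gives $u_ew_e\ge\Lambda-1$. In both cases there are at least $z$ zeros.

In the remaining case, the submatrix consists of the cells with $e\in F$ and $f\notin F$ for some set $F$ of $h$ edges. Let $\iota$ be the number of ordered pairs of distinct edges of $F$ that share a vertex. Each edge of $K_v$ is disjoint from $\binom{v-2}2$ others, so the number of zeros is $L(|F\cap\partial S|+\kappa+\iota)$. Either $\iota\ge1$, or $F$ is a perfect matching and $|F\cap\partial S|\ge1$ because $S$ is odd. Both claims follow.
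\end{proof}

Border the core with $m-h\Lambda$ rows of ones and $m-L\Lambda$ columns of ones. The result is the competing block. Its dimensions, $m+L\Lambda$ and $m+h\Lambda$, are at most $(1+1/v)m$. Each of its $m\times m$ submatrices uses at least $h\Lambda$ rows and $L\Lambda$ columns of the core, and so has at least $z$ zeros.

\subsection{Completing the Proof of Theorem~\ref{thm:sdp}}

The planted block is the $m\times m$ all-ones matrix with $z-1$ diagonal entries changed to zero. Let $\A_S$ be the block diagonal matrix formed by the planted and competing blocks, padded with zeros to order $3m$. The planted block is separated as claimed.

An $m\times m$ submatrix that uses a padding row or column has at least $m$ zeros. One that uses $r$ rows and $r'$ columns of the planted block has at least $r(m-r')+r'(m-r)$ zeros. This is at least $m\ge z$ unless $r=r'\in\{0,m\}$. Hence the planted block, with $z-1$ zeros, is the unique densest submatrix.

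Suppose that a relaxation of size $s$ is exact on every $\A_S$. After restricting to the smallest face of the semidefinite cone that contains $\mathcal S$, we may assume that $\mathcal S$ is strictly feasible. Strong duality then gives matrices $Y_S\succeq0$ with
\[
\ell_{\A_S}(Z)-(z-1)=\langle Y_S,Z\rangle\qquad\text{for all }Z\in\mathcal S .
\]
For a perfect matching $F$, extend the submatrix in Lemma~\ref{lem:core} by all the bordering rows and columns. This is an $m\times m$ block whose index sets do not depend on $S$. Its point $Z_F\in\mathcal S$ satisfies
\[
\langle Y_S/L,Z_F\rangle=|F\cap\partial S|-1+1/L .
\]
Adding the nonnegative constant $1/2-1/L$ to every entry raises the positive semidefinite rank by at most one. Theorem~\ref{thm:matching} with $\rho=1/2$ now gives $s+1\ge2^{\Omega(v)}=2^{\Omega(N^{1/8})}$.\qed

\section{Conclusions}

The adversarial guarantee of \cite{OAA} has two different limits. When deletions are allowed, its budget of order $mn$ is optimal among semidefinite relaxations of polynomial size. General polynomial-time algorithms tolerate budgets of $mn\exp(O(\sqrt{\ln N}))$ and, under ETH, no regular budgets of larger order in the exponent. Past that point the exponent is of order $\Phi$. Its leading constant is $1/D$ under the hypotheses of Theorem~\ref{thm:hard}(b) when $\td=1$ and $1/\delta$ is a prime power.

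We have not determined the leading constant for other densities. For the number of admissible blocks it is within an absolute factor of $1/D$. For the running time, our lower bound does not capture the dependence on a small gap $\td-\delta$. Theorem~\ref{thm:sdp} also leaves open the case $\td=1$. There the optimal value is known in advance, and the question is whether a small relaxation can make the planted block its only optimizer.

\appendix
\section{Proof of Theorem~\ref{thm:count}(b)}\label{app}

A separated $m\times m$ block in a square matrix of order at most $m\sqrt R$ is automatically admissible, since the matrix has at most $Rm^2$ entries. It therefore suffices to count separated blocks in such a matrix. Throughout, $R\to\infty$ with $\td$ and $\delta$ fixed.

\paragraph{Case 1: $r:=\td/\delta\ge1.01$.}
Let $L=\lfloor1/\td\rfloor\ge1/(2\td)$, and let $q$ be the power of two in $[2r,4r)$. Take the block diagonal sum of $L$ copies of the matrix $\A_0$ from Section~\ref{sec:base}, with $a=b=\lfloor\log_q\sqrt R\rfloor$. Its order is $Lq^{2a}\le R/\td$.

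Choose one block $(U_T,V_T)$ in each copy. Their union has side $m=Lq^a$, inside densities $1/L\ge\td$, and outside densities $1/(qL)\le\delta$. The number of choices is
\[
q^{La^2}=\exp\big((1-o(1))\Phi L/\ln q\big).
\]
The inequality $x\ln(x/y)\ge x-y$ gives $D\ge\td(\ln r-1+1/r)$. For $r\ge1.01$ this is at least $c\,\td\ln(4r)$ with an absolute constant $c>0$. Hence $L/\ln q\ge c/(2D)$, as required.

\paragraph{Case 2: $\td/\delta<1.01$.}
Put $g=\td-\delta$, $s=g/(1-\delta)\in(0,1]$, and $p=\delta-20g\ge0.8\delta$. Let $D_0=D(\delta\|p)$ and $D_1=D(\td\|p)$. We first show that
\begin{equation}\label{eq:kl}
D_1\le1.6D_0,\qquad D_0\le1010D .
\end{equation}
We use the standard relations
\[
D(z\|p)=\int_p^z\frac{z-u}{u(1-u)}\,du\le\frac{(z-p)^2}{p(1-p)} .
\]
They give $gs/(2.02\delta)\le D\le gs/\delta$, as well as
\begin{gather*}
\frac g\delta\cdot\frac{200s}{1+20s}\le D_0\le\frac{500gs}\delta,\\
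D_1-D_0=g\int_p^\delta\frac{du}{u(1-u)}+D\le\frac g\delta\big(1.25\ln(1+20s)+s\big).
\end{gather*}
The second bound in \eqref{eq:kl} is immediate. For the first, $(D_1-D_0)/D_0$ is at most
\[
\frac{(1+20s)(1.25\ln(1+20s)+s)}{200s}.
\]
This is increasing in $s$ and is less than $0.6$ at $s=1$.

Now let $N=\lfloor\sqrt R\rfloor$ and $m=\lceil\ln(4N)/D_0\rceil$. Let $\A$ be an $N\times N$ matrix with independent Bernoulli$(p)$ entries, and fix an $m\times m$ block. By the Chernoff bound, all outside conditions hold with probability at least $1-2Ne^{-mD_0}\ge1/2$. They are independent of the entries inside the block.

The inside conditions hold with probability at least $\frac12e^{-1.75D_0m^2}$ for large $R$. If $\td=1$, this is clear, since the probability is $e^{-D_1m^2}$. Otherwise choose $\alpha\in(\td,1)$ with $D(\alpha\|p)\le1.7D_0$. For Bernoulli$(\alpha)$ entries, with probability tending to one, the inside conditions hold and the log-likelihood ratio against Bernoulli$(p)$ is at most $1.75D_0m^2$. A change of measure gives the claim.

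The expected number of separated blocks is therefore at least
\[
\frac14\Big(\frac Nm\Big)^{2m}e^{-1.75D_0m^2}
=\exp\Big(\Big(\frac14-o(1)\Big)\frac{\Phi}{D_0}\Big).
\]
Some matrix has at least this many, and \eqref{eq:kl} completes the proof.\qed

\end{document}
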